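# A Cube-Root Law for Distributed Offline Policy Optimization Over Exploratory Batch Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated offline policy optimization methods such as FedOPO assume that the clients' pooled data cover every policy, with density ratios at most $C$. This assumption is used to control importance weights, but it also restricts the underlying MDP. We ask how steep and how curved it allows the return to be. For effective horizon $H$, we prove that the normalized return has gradient $\mathcal O((CH)^{1/3})$ and Hessian $\mathcal O((CH)^{2/3})$. The general bounds are $\sqrt H$ and $H$, and both new exponents are optimal. At the policy that represents the logged data, the gradient is $\mathcal O(C)$ for every horizon. This yields an algorithm that finds a globally $\epsilon$-optimal policy while evaluating only the logging policy. Its iteration count does not depend on $H$, and its number of communication rounds grows logarithmically in $H$.

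## 1 Introduction

In federated offline reinforcement learning (RL), several clients hold data logged by unknown behavior policies and wish to learn one good policy. Shen et al. (2023) proposed FedOPO for this task. Its critics estimate a value function and a density ratio, and its actor follows a ratio-weighted policy gradient. The central assumption is that the pooled data cover all policies, although no single client needs to.

The analysis of FedOPO treats coverage and the regularity of the objective separately. Coverage bounds the density ratio, and the smoothness constant is imported from results for arbitrary Markov decision processes (MDPs). However, an MDP in which one distribution covers all policies is far from arbitrary. This suggests a question: *how much of the horizon dependence of policy optimization survives the coverage assumption?*

There is no immediate implication, since a bounded ratio may still change very quickly with the policy. We show that a cube root of the horizon survives in the gradient, and that nothing survives at the logging policy.

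### 1.1 Related works

We group earlier work into four categories. All bounds are stated for the return normalized to $[0,1]$.

**Federated RL.** Federated Q-learning uses $\tilde{\mathcal O}(H)$ communication rounds, both offline (Woo et al., 2024) and with a generative model (Salgia and Chi, 2024). The latter work proves that a class of Q-learning algorithms needs this many rounds to obtain any speedup. Maity and Mitra (2026) study infrequent communication with adversarial agents. We know of no guarantee under collective coverage that uses Q-table-sized messages and only logarithmically many rounds in both the horizon and the number of states.

**Regularity of the return.** Agarwal et al. (2020) give smoothness $\mathcal O(H^2)$ for softmax policies. For general policies with bounded scores, Yuan et al. (2022) give gradient norm $\mathcal O(\sqrt H)$ and smoothness $\mathcal O(H)$. Other sensitivity bounds replace the horizon by mixing parameters (Kumar et al., 2024) or by the number of states (O'Cinneide, 1993). Ours involve neither.

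**Coverage.** Chen and Jiang (2019) observed that concentrability constrains the dynamics, and Xie et al. (2023) showed that it makes online exploration tractable. It does not remove the horizon from the sample complexity (Xi and Xie, 2026). Our subject is its effect on optimization.

**Branching programs and flows.** Our proofs borrow several ideas from these areas.

- The weight lemma of Braverman et al. (2014) is a length-free sensitivity bound for regular branching programs. It is the closest analogue of Corollary 1.
- Paterson et al. (2009) obtain a cube root for the overhang problem by comparing a spread potential with a second moment.
- Braverman et al. (2021) find the exponent $1/3$ for the coin problem in narrow branching programs. Our examples adapt their stack-free recursion.
- Sherman (2013) and Kelner et al. (2014) precondition flow problems with a bounded linear routing. We let the logging policy play this role.

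A narrow branching program is a deterministic, layered MDP with few states per layer. Coverage allows stochastic transitions, cycles and arbitrarily many states. We handle these with an ordered version of the policy splitting of Feinberg and Rothblum (2012).

### 1.2 Main contributions

**C1) An inequality linking the two critics.** For every policy, the density ratio $\mu$ and the advantage $A$ satisfy $\mathbb E_{\rm data}[\mu^2|A|]\le C/4$. The constant is sharp (Theorem 1).

**C2) The cube-root law.** The gradient and Hessian of the return are $\mathcal O((CH)^{1/3})$ and $\mathcal O((CH)^{2/3})$ (Theorem 2). This improves the general bounds whenever $C\ll\sqrt H$, and the exponents cannot be lowered (Theorem 5).

**C3) Global optimization by on-policy evaluation.** The $\chi^2$-regularized objective of FedOPO can be maximized to accuracy $\epsilon$ with $\mathcal O(C^4\epsilon^{-2}\log(|\mathcal S||\mathcal A|))$ evaluations of the logging policy (Theorem 3). Each evaluation costs logarithmically many communication rounds (Theorem 4).

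## 2 Preliminaries

Consider a finite MDP $\{\mathcal S,\mathcal A,\mathcal P,r,\gamma\}$ with initial distribution $\rho$, known rewards in $[0,1]$, and $H:=1/(1-\gamma)\ge2$. We discard states that no policy reaches. Write $x=(s,a)$ and $D:=|\mathcal S||\mathcal A|$.

The visitation measure of a policy is $d_\pi(x):=(1-\gamma)\sum_t\gamma^t\,\mathbb P(x_t=x)$, and its state marginal is $d_\pi(s)$. For any reward $z\in\mathbb R^D$, let $V^z_\pi$ and $Q^z_\pi$ be the usual discounted value functions. Set
$$A^z_\pi:=Q^z_\pi-V^z_\pi,\qquad J^z(\pi):=\mathbb E_{d_\pi}[z].$$
We omit the superscript when $z=r$, and write $J^*:=\max_\pi J(\pi)$.

Let $E\in\mathbb R^{D\times|\mathcal S|}$ have entries $E_{(s,a),s'}=\mathbf 1\{s=s'\}$, and let $B:=E-\gamma\mathcal P$. We use two standard facts. First, the visitation measure of any policy, even a history-dependent one, satisfies
$$B^\top d=(1-\gamma)\rho,\qquad d\ge0. \tag{1}$$
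Every solution of (1) is the visitation measure of a stationary policy (Puterman, 1994). Second (Kakade and Langford, 2002),
$$J^z(\pi')-J^z(\pi)=\mathbb E_{d_{\pi'}}[A^z_\pi]. \tag{2}$$

For a parametrized policy with score $\psi_\theta:=\nabla\log\pi_\theta$, the policy gradient is $\nabla J^z(\theta)=\mathbb E_{d_{\pi_\theta}}[A^z_{\pi_\theta}\psi_\theta]$.

## 3 Federated Optimization by Evaluating the Logging Policy

We describe the problem, rewrite it in terms of the logging policy, and then give the algorithm.

### 3.1 The federated offline problem

We use the model of Shen et al. (2023). Client $n\in\{1,\dots,N\}$ has an unknown behavior policy with visitation measure $d^n$. It holds $M$ independent tuples $(s,a,s')$ drawn from $U^n:=d^n\otimes\mathcal P$. The pooled distribution is $\bar d:=\frac1N\sum_nd^n$, and the density ratio of $\pi$ is $\mu_\pi:=d_\pi/\bar d$.

**Assumption 1** (coverage)**.** *Every stationary policy satisfies $d_\pi\le C\bar d$.*

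This is Assumption 1 of Shen et al. for the tabular softmax class used in their global convergence theorem. It implies $\eta:=\min_x\bar d(x)>0$.

Since $\bar d$ satisfies (1), it is the visitation measure of
$$\beta(a|s):=\bar d(s,a)/\bar d(s).$$
We call $\beta$ the *logging policy*, even though no client needs to have run it.

**Remark 1.** *A small $C$ is compatible with many states and slow mixing. Suppose $s=(e,i)$, where $e$ follows an arbitrary uncontrolled chain, such as demand, and $i$ is a controlled storage level. If $\bar d(i,a\,|\,e)\ge p$ everywhere, then Assumption 1 holds with $C=1/p$.*

For $\lambda\in[0,1]$, the goal is to maximize
$$F_\lambda(\pi):=f(\mu_\pi),\qquad f(\mu):=\mathbb E_{\bar d}\Big[r\mu-\frac\lambda2(\mu-1)^2\Big]. \tag{3}$$
Up to an additive constant, this is the objective of FedOPO without its prior term. The choice $\lambda=0$ gives the return.

### 3.2 A reformulation through the logging policy

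Write $\langle u,z\rangle:=\mathbb E_{\bar d}[uz]$ and $\|z\|_{\bar d}:=\mathbb E_{\bar d}|z|$. Let $\mathsf Tz:=A^z_\beta$, and let $\mathsf T^*$ be its adjoint for this inner product. Define
$$\Delta:=\mathrm{diag}(\bar d),\qquad G:=\Delta B,\qquad L:=E^\top G.$$
Each of these three matrices is an average of its client versions.

**Lemma 1.** *We have*
$$\mathsf Tz=z-\Delta^{-1}GL^{-1}E^\top\Delta z,\qquad \mathsf T^*u=u-EL^{-\top}G^\top u. \tag{4}$$
*Every nonnegative vector of the form $1+\mathsf T^*u$ is the density ratio of a policy. Conversely, $\mu_\pi=1+\mathsf T^*(\mu_\pi-1)$ for every $\pi$.*

We may therefore search over $u\in[-C,C]^D$. The only remaining constraint is $\mu\ge0$, which we enforce with a penalty:
$$\Phi(\mu):=f(\mu)-\sigma\log\Big(1+\sum_xe^{-\mu(x)/\sigma}\Big).$$
Its gradient for $\langle\cdot,\cdot\rangle$ is
$$\nabla\Phi(\mu)(x)=r(x)-\lambda(\mu(x)-1)+\frac{e^{-\mu(x)/\sigma}}{\bar d(x)\big(1+\sum_ye^{-\mu(y)/\sigma}\big)}.$$
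Up to a constant, this is FedOPO's virtual reward plus a bonus where the ratio is nearly exhausted.

### 3.3 Algorithm development

Algorithm 1 applies Frank–Wolfe steps (see Jaggi, 2013) to $\Phi$.

> **Algorithm 1** Policy optimization by logging-policy evaluation
>
> 1. Set $\sigma=\epsilon/(4\log(D+1))$, $K=\lceil64C^4/(\sigma\epsilon)\rceil$ and $\mu_0=1$.
> 2. For $k=0,\dots,K-1$:
>    - *Value critic:* compute $g_k\approx\mathsf T\,\nabla\Phi(\mu_k)$.
>    - *Ratio critic:* compute $u_k\approx\mathsf T^*\mathrm{sign}(g_k)$.
>    - *Actor:* set $\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k(1+Cu_k)$, with $\alpha_k=2/(k+2)$.
> 3. Let $\nu=\max\{0,-\min_x\mu_K(x)\}$. Return $\hat\pi(a|s)\propto\hat d(s,a)(\mu_K(s,a)+\nu)$, where $\hat d\approx\bar d$. The policy is arbitrary at states where these weights all vanish.

**Local summaries.** Each client uploads its state-action frequencies and a sparse approximation of its version of $L$. This happens once, because the evaluated policy never changes.

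**Global critic update.** By (4), each critic requires one linear system in $L$ or $L^\top$. The server solves it iteratively, using the averaged summaries as a preconditioner. In each round the clients return one matrix-vector product. Appendix D.2 gives the details.

## 4 Theoretical Results

We first state the basic inequality, then the cube-root law, and finally the guarantees for Algorithm 1. The proofs are in the supplementary material.

### 4.1 An inequality linking the two critics

**Theorem 1.** *Let $\bar d$ be any distribution satisfying Assumption 1, not necessarily a visitation measure. Fix a reward $z\in\mathbb R^D$ and a stationary policy $\pi$. Let $J_{\max}$ and $J_{\min}$ be the extreme values of $J^z$ over all policies. Then, with $0/0=0$,*
$$\mathbb E_{\bar d}\big[\mu_\pi^2\,|A^z_\pi|\big]\le C\,\frac{(J_{\max}-J^z(\pi))\,(J^z(\pi)-J_{\min})}{J_{\max}-J_{\min}}. \tag{5}$$

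The right side is at most $C/4$ for $z=r$, and at most $CJ^z(\pi)$ for $z\ge0$. Equality holds in a $C$-armed bandit with uniform data when $\pi$ mixes a best arm and a worst arm.

The proof writes $d_\pi$ as a mixture of deterministic policies whose actions improve along the mixture. Coverage prevents the visits to any one pair from being concentrated on a small part of the mixture. Large advantages would then force the returns of these policies further apart than their range allows.

At the logging policy we have $\mu_\beta=1$, which gives the following.

**Corollary 1.** *In the setting of Section 3.1, Assumption 1 implies*
$$\|\mathsf Tz\|_{\bar d}\le(C-1)\|z\|_{\bar d},\qquad\|\mathsf T^*u\|_\infty\le(C-1)\|u\|_\infty. \tag{6}$$
*Moreover, $\|A_\beta\|_{\bar d}\le C/4$, and*
$$\frac1C\|A_\beta\|_{\bar d}\le J^*-J(\beta)\le\frac C2\|A_\beta\|_{\bar d}. \tag{7}$$

The upper bound in (7) is the usual gradient domination. The lower bound is a converse that involves neither the horizon nor the number of states.

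### 4.2 The cube-root law

The next assumption is a twice-differentiable form of the score conditions in Assumption 3 of Shen et al.

**Assumption 2.** *The policies $\pi_\theta$ are positive and twice continuously differentiable in $\theta$, with $\|\psi_\theta(x)\|_2\le C_\psi$ and $\|\nabla\psi_\theta(x)\|_2\le L_\psi$.*

**Theorem 2.** *Suppose Assumption 1 holds for some distribution $\bar d$, and let $\kappa:=(CH)^{1/3}$. Then every stationary policy satisfies*
$$\mathbb E_{d_\pi}|A_\pi|\le\kappa/2. \tag{8}$$
*Under Assumption 2, every $\theta$ satisfies*
$$\|\nabla J(\theta)\|_2\le\tfrac12C_\psi\kappa,\qquad\|\nabla^2J(\theta)\|_2\le6C_\psi^2\kappa^2+\tfrac12L_\psi\kappa.$$

**Remark 2** (consequences for gradient methods)**.** *For fixed $C_\psi$ and $L_\psi$, exact gradient ascent reaches $\|\nabla J\|_2\le\epsilon$ in $\mathcal O((CH)^{2/3}\epsilon^{-2})$ steps. The general smoothness bound gives $\mathcal O(H\epsilon^{-2})$. Theorem 2 also bounds the contribution of $J$ to the constant $L_\tau$ in the analysis of FedOPO. The critic constants of that analysis are unaffected.*

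### 4.3 Global convergence and communication

**Theorem 3.** *Suppose Assumption 1 holds and $\epsilon\in(0,1]$. Let $\xi:=\sigma\epsilon/(100C^3H)$. Assume that $\|\hat d/\bar d-1\|_\infty\le\xi$ and that, for every $k$,*
$$\|g_k-\mathsf T\nabla\Phi(\mu_k)\|_{\bar d}\le\xi,\qquad\|u_k-\mathsf T^*\mathrm{sign}(g_k)\|_\infty\le\xi.$$
*Then after $K=\mathcal O(C^4\epsilon^{-2}\log(D+1))$ iterations, Algorithm 1 returns a policy with*
$$F_\lambda(\hat\pi)\ge\max_\pi F_\lambda(\pi)-\epsilon.$$

The global guarantee for FedOPO contains the mismatch coefficient $\|d_{\pi^*}/\rho\|_\infty$, whereas Theorem 3 places no condition on $\rho$. One-step offline RL (Brandfonbrener et al., 2021) also evaluates only the behavior policy. Theorem 3 shows that repeating such evaluations with modified rewards reaches the global optimum.

**Theorem 4.** *There is an absolute constant $p$ for which the following holds. Suppose Assumption 1 holds, let $\zeta:=(\epsilon\eta/(CH))^p$, and let $M\ge8\zeta^{-2}(D^2+\log(N/\delta))$. Given $C$, $\eta$ and $\gamma$, Algorithm 1 can be implemented in*
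$$\mathcal O\Big(\frac{C^4}{\epsilon^2}\,\log(D+1)\,\log\frac{CH}{\epsilon\eta}\Big)$$
*communication rounds, each with $\tilde{\mathcal O}(D)$ numbers per client. Its output is $\epsilon$-optimal for (3) with probability at least $1-\delta$.*

Up to logarithms, this improves on $\tilde{\mathcal O}(H)$ rounds when $H\gg C^4/\epsilon^2$. The comparison concerns communication only. Our sample requirement is polynomial but not optimized. The Q-learning methods of Section 1.1 have better sample bounds and do not require Assumption 1.

## 5 Worst-Case Examples

We test the bounds on explicit MDPs. Call $\bar d$ *logged* if it is a visitation measure, as in Section 3.1.

**Theorem 5.** *Each statement below holds for some MDP and some $\bar d$ satisfying Assumption 1. In (a)–(c) the policy class has one parameter and satisfies Assumption 2 with $C_\psi=L_\psi=1$. Here $\varrho>0$ is arbitrary, $c_\varrho>0$ depends only on $\varrho$, and $c>0$ is absolute.*

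*(a) If $\max\{2,H^\varrho\}\le C\le\sqrt H$, then $J'(0)\ge c_\varrho(CH)^{1/3}$ with logged data.*

*(b) If $H$ is large enough, then $J'(0)\ge H^{1/3-\varrho}$ with logged data and $C=\mathcal O_\varrho(\log H)$.*

*(c) If $8\le C\le\sqrt H$, then $J'(0)\ge c(CH)^{1/3}$ with a general distribution $\bar d$.*

*(d) If $8\le C\le\sqrt H$, then $\|A_\beta\|_{\bar d}\ge cC$ with logged data.*

*In (a)–(c), we also have $\sup_\theta|J''(\theta)|\ge J'(0)^2/2$.*

Part (c) shows that Theorem 2 is tight up to absolute constants. Parts (a) and (b) show that restricting to logged data does not improve its exponents. Part (d) shows that the bound $\|A_\beta\|_{\bar d}\le C/4$ has the right order.

## 6 Conclusions

Coverage limits how sensitive the return can be to the policy. It lowers the horizon exponents of the gradient and Hessian to $1/3$ and $2/3$, and it removes the horizon from the gradient at the logging policy. As a result, federated offline policy optimization to fixed accuracy needs only logarithmically many rounds in the horizon.

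Two questions remain open. For logged data with $C=o(\log H)$, we do not know whether the cube root is attained. We also do not know the optimal dependence on $C$ and $\epsilon$ in Theorem 3.

---

# Supplementary Material

## A Preliminary

### A.1 Proof of Lemma 1

The matrix $L=\mathrm{diag}(\bar d(s))(I-\gamma\mathcal P_\beta)$ is invertible. The Bellman equation for $\beta$ reads $LV^z_\beta=E^\top\Delta z$, and $A^z_\beta=z-BV^z_\beta$. This gives the formula for $\mathsf T$. The other formula follows from $\mathsf T^*=\Delta^{-1}\mathsf T^\top\Delta$.

Since $\bar d$ satisfies (1), a vector $\mu\ge0$ is a density ratio exactly when $G^\top(\mu-1)=0$. From $G^\top E=L^\top$ we get $G^\top\mathsf T^*=0$. Also, $\mathsf T^*u=u$ whenever $G^\top u=0$. Both claims follow. □

### A.2 Ordered splitting

**Lemma 2.** *Fix a stationary policy $\pi$ and a total order on the actions at each state. There is a piecewise constant family of deterministic policies $(\pi_\omega)_{\omega\in[0,1]}$ such that $d_\pi=\int_0^1d_{\pi_\omega}\,\mathrm d\omega$ and $\pi_\omega(s)$ is nondecreasing in $\omega$ for every $s$.*

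*Proof.* We maintain a residual $q\ge0$ with $B^\top q=(1-\omega)(1-\gamma)\rho$, starting from $q=d_\pi$ and $\omega=0$. Summing these equations shows that $q$ has total mass $1-\omega$.

While $\omega<1$, let $\pi'(s)$ be the first action with $q(s,a)>0$, or the last action if there is none. By the flow equations, the states charged by $q$ include the support of $\rho$ and all successors of pairs charged by $q$. Hence $d_{\pi'}$ is supported inside the support of $q$.

Let $t>0$ be the largest number with $t\,d_{\pi'}\le q$. Comparing masses gives $t\le1-\omega$. Assign $\pi'$ to $[\omega,\omega+t)$, subtract $t\,d_{\pi'}$ from $q$, and increase $\omega$ by $t$.

The support of $q$ shrinks strictly at each step. So the process ends at $\omega=1$, and the chosen actions never move backward. □

### A.3 A second-moment bound

The next lemma is the standard total-variance argument.

**Lemma 3.** *For every $z$ and $\pi$, we have $\mathbb E_{d_\pi}[(A^z_\pi)^2]\le2\,\mathbb E_{d_\pi}[zQ^z_\pi]$.*

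*Proof.* Drop the indices. By Jensen's inequality,
$$Q^2-2zQ\le(Q-z)^2=(\gamma\mathcal PV)^2\le\gamma\mathcal P(V^2).$$
By (1), $\mathbb E_{d_\pi}[\gamma\mathcal P(V^2)]\le\mathbb E_{d_\pi}[V^2]$. Finally, $\mathbb E_{d_\pi}[A^2]=\mathbb E_{d_\pi}[Q^2]-\mathbb E_{d_\pi}[V^2]$. □

## B Proof of Theorem 1

### B.1 Main proof

Write $A:=A^z_\pi$ and $J:=J^z(\pi)$. Order the actions at each state by increasing $A(s,\cdot)$ and apply Lemma 2. Put $d_\omega:=d_{\pi_\omega}$ and $J_\omega:=J^z(\pi_\omega)$. We bound
$$I:=\int_0^1\omega\,(J_\omega-J)\,\mathrm d\omega$$
from both sides.

**Lower bound.** By monotonicity, each state has a threshold $c_s$ such that $A(s,\pi_\omega(s))\le0$ for $\omega<c_s$ and $A(s,\pi_\omega(s))\ge0$ for $\omega>c_s$. Also,
$$\sum_aA(s,a)\int_0^1d_\omega(s,a)\,\mathrm d\omega=d_\pi(s)\sum_a\pi(a|s)A(s,a)=0.$$
Expand $J_\omega-J$ by (2). The last identity allows us to replace $\omega$ by $\omega-c_s$ in the terms of state $s$. The signs then agree, so
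$$I=\sum_{s,a}|A(s,a)|\int_0^1|\omega-c_s|\,d_\omega(s,a)\,\mathrm d\omega.$$

Fix $x=(s,a)$ with $A(x)\ne0$. The function $\omega\mapsto d_\omega(x)$ is supported on one side of $c_s$. It is bounded by $m:=C\bar d(x)$ and has integral $d_\pi(x)$. Its first absolute moment about $c_s$ is smallest when it equals $m$ on an interval of length $d_\pi(x)/m$ adjacent to $c_s$. That moment is $d_\pi(x)^2/(2m)$. Therefore
$$I\ge\frac1{2C}\,\mathbb E_{\bar d}\big[\mu_\pi^2|A|\big].$$

**Upper bound.** If $J_{\max}=J_{\min}$, then $I=0$. Otherwise let $q:=(J-J_{\min})/(J_{\max}-J_{\min})$. The function $J_\omega$ takes values in $[J_{\min},J_{\max}]$ and has mean $J$. So $I$ is largest when $J_\omega=J_{\max}$ on $[1-q,1]$ and $J_\omega=J_{\min}$ elsewhere. This gives
$$I\le\tfrac12(J_{\max}-J_{\min})\,q(1-q).$$
Combining the two bounds proves (5). □

### B.2 Proof of Corollary 1

For $z\ge0$ we have $J^z(\beta)=\|z\|_{\bar d}$, $J_{\min}\ge0$ and $J_{\max}\le C\|z\|_{\bar d}$. The function $ab/(a+b)$ increases in both arguments, so (5) gives $\|\mathsf Tz\|_{\bar d}\le(C-1)\|z\|_{\bar d}$. For general $z$, split it into its positive and negative parts. The bound on $\mathsf T^*$ follows by duality.

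For $z=r$, the right side of (5) is at most $C\min\{1/4,\,J^*-J(\beta)\}$. Finally, (2) and $\mathbb E_{\bar d}[A_\beta]=0$ give
$$J^*-J(\beta)\le C\,\mathbb E_{\bar d}[\max\{A_\beta,0\}]=\tfrac C2\|A_\beta\|_{\bar d}.\qquad\square$$

## C Proof of Theorem 2

### C.1 The gradient

Factor $\mu|A|=(\mu^2|A|)^{1/3}(\mu A^2)^{1/3}\cdot1$. Hölder's inequality under $\bar d$ gives, for any reward $z$,
$$\mathbb E_{d_\pi}|A^z_\pi|\le\Big(\mathbb E_{\bar d}\big[\mu_\pi^2|A^z_\pi|\big]\cdot\mathbb E_{d_\pi}\big[(A^z_\pi)^2\big]\Big)^{1/3}. \tag{9}$$
For $z=r$, the first factor is at most $C/4$ by Theorem 1. The advantage is unchanged when $r$ is replaced by $r-\frac12$, so Lemma 3 bounds the second factor by $H/2$. This proves (8). The gradient bound follows from the policy gradient formula.

### C.2 Localization

Fix $\pi$ and a set of states $\mathcal E$. Let $T\ge0$ be the first time that $\pi$ visits $\mathcal E$, and put $p(\mathcal E):=\mathbb E[\gamma^T]$, with $\gamma^\infty=0$.

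**Lemma 4.** $\mathbb E_{d_\pi}\big[|A_\pi|\,\mathbf 1\{s\in\mathcal E\}\big]\le\frac\kappa2\,p(\mathcal E)^{2/3}$.

*Proof.* Assume $p:=p(\mathcal E)>0$, since otherwise both sides vanish. Define the distribution $\rho'(s):=\mathbb E[\gamma^T\mathbf 1\{s_T=s\}]/p$. Let $d'_{\pi'}$ denote visitation measures started from $\rho'$.

The policy that follows $\pi$ before time $T$ and $\pi'$ from then on has visitation measure at least $p\,d'_{\pi'}$. By (1), its visitation measure is also that of a stationary policy. Hence $d'_{\pi'}\le(C/p)\bar d$ for every $\pi'$.

On $\mathcal E\times\mathcal A$ we have $d_\pi=p\,d'_\pi$. The advantage does not depend on the initial distribution. Applying (8) with $\rho'$ and $C/p$ bounds the left side by $\frac p2(CH/p)^{1/3}$. □

### C.3 The Hessian

Move $\theta$ along a unit direction and denote derivatives by dots. Write $d:=d_{\pi_\theta}$, $A:=A_{\pi_\theta}$, $\psi:=\dot\pi/\pi$ and $h(s):=\dot d(s)/d(s)$.

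**Lemma 5.** *For $t>0$, each of the sets $\{h>t\}$ and $\{h<-t\}$ has $p(\mathcal E)\le2(C_\psi\kappa/t)^3$.*

*Proof.* Let $v(s):=\mathbb E[\gamma^T\mid s_0=s]$ and $z:=v-\gamma\mathcal P_\pi v$. This state reward is nonnegative and vanishes outside $\mathcal E$. Its value function under $\pi$ is $v\le1$, and $J^z(\pi)=p/H$, where $p:=p(\mathcal E)$.

Hold $z$ fixed and differentiate. On one hand,
$$|\dot J^z|=|\mathbb E_d[hz]|\ge tp/H.$$
On the other hand, Theorem 1 bounds the first factor in (9) by $Cp/H$. Lemma 3 bounds the second by $2\,\mathbb E_d[zv]\le2p/H$. The policy gradient formula therefore gives
$$|\dot J^z|\le C_\psi\,(2Cp^2/H^2)^{1/3}.$$
Comparing the two bounds proves the claim. □

Put $t_0:=2^{1/3}C_\psi\kappa$. Integrating over the level sets of $h$ and using Lemmas 4 and 5,
$$\mathbb E_d\big[|h||A|\big]\le2\cdot\frac\kappa2\int_0^\infty\min\{1,t_0^2/t^2\}\,\mathrm dt=2\kappa t_0.$$

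Now differentiate (2) twice in $\pi'$ at $\pi'=\pi_\theta$. The term containing $\ddot d(s)$ vanishes because $\sum_a\pi(a|s)A(s,a)=0$. Thus
$$\ddot J=\mathbb E_d\big[(\psi^2+\dot\psi)A\big]+2\,\mathbb E_d[h\psi A].$$
It follows that
$$|\ddot J|\le\tfrac12(C_\psi^2+L_\psi)\kappa+2^{7/3}C_\psi^2\kappa^2.$$
Since $\kappa\ge1$ and $2^{7/3}+\frac12<6$, the Hessian bound follows. □

## D Analysis of Algorithm 1

### D.1 Proof of Theorem 3

Let $\mathcal K:=\{1+\mathsf T^*u:\|u\|_\infty\le C\}$. By Lemma 1, it contains every density ratio. By (6), its $\ell_\infty$ diameter is at most $2C^2$.

The function $\Phi$ is concave. Its second derivative in a direction $w$ has magnitude at most $(\lambda+1/\sigma)\|w\|_\infty^2$. Hence
$$\|\nabla\Phi(\mu)-\nabla\Phi(\mu')\|_{\bar d}\le\tfrac2\sigma\|\mu-\mu'\|_\infty. \tag{10}$$

**Convergence of the penalized objective.** Define $\bar\mu_k$ by the actor recursion, with the same $g_k$ but with $u_k$ replaced by $\mathsf T^*\mathrm{sign}(g_k)$. Then $\bar\mu_k\in\mathcal K$ and $\|\mu_k-\bar\mu_k\|_\infty\le C\xi$.

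Put $a_k:=\mathsf T\nabla\Phi(\bar\mu_k)$. By (6) and (10), $\|g_k-a_k\|_{\bar d}\le3C^2\xi/\sigma$. The maximum of $\langle\nabla\Phi(\bar\mu_k),\mu-1\rangle$ over $\mathcal K$ is $C\|a_k\|_{\bar d}$. The point $1+C\,\mathsf T^*\mathrm{sign}(g_k)$ attains $C\langle a_k,\mathrm{sign}(g_k)\rangle$, which is smaller by at most
$$2C\|g_k-a_k\|_{\bar d}\le6C^3\xi/\sigma\le\epsilon/4.$$

Let $e_k:=\max_{\mathcal K}\Phi-\Phi(\bar\mu_k)$. Concavity, (10) and the diameter bound give
$$e_{k+1}\le(1-\alpha_k)e_k+\alpha_k\,\epsilon/4+4\alpha_k^2C^4/\sigma.$$
By induction, $e_K\le\epsilon/4+16C^4/(\sigma(K+2))\le\epsilon/2$.

At a density ratio the penalty is at most $\sigma\log(D+1)=\epsilon/4$. With $F^*:=\max_\pi F_\lambda(\pi)$, we conclude that $\Phi(\bar\mu_K)\ge F^*-3\epsilon/4$.

**Restoring nonnegativity.** Let $\bar\nu:=\max\{0,-\min_x\bar\mu_K(x)\}$ and $\mu':=(\bar\mu_K+\bar\nu)/(1+\bar\nu)$. By Lemma 1, $\mu'$ is a density ratio, so $f(\mu')\le1$. Concavity and $f(1)\ge0$ give $(1+\bar\nu)f(\mu')\ge f(\bar\mu_K)$. The penalty at $\bar\mu_K$ is at least $\bar\nu$. Therefore
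$$f(\mu')\ge f(\bar\mu_K)-\bar\nu\ge\Phi(\bar\mu_K)\ge F^*-3\epsilon/4.$$

**Extracting the policy.** Write $|\cdot|_1$ for the unweighted $\ell_1$ norm. Put $d':=\bar d\mu'$ and $q:=\hat d\,(\mu_K+\nu)/(1+\bar\nu)$. Then $|q-d'|_1\le4C\xi$, and $q(s,a)=q(s)\hat\pi(a|s)$.

The state marginals satisfy
$$(I-\gamma\mathcal P_{\hat\pi})^\top E^\top(q-d_{\hat\pi})=B^\top(q-d').$$
Hence $|q-d_{\hat\pi}|_1\le2H|q-d'|_1$, and so $|d_{\hat\pi}-d'|_1\le12CH\xi$.

On $[0,C]^D$, the function $f$ is $2C$-Lipschitz for $\|\cdot\|_{\bar d}$. Thus
$$F_\lambda(\hat\pi)\ge f(\mu')-24C^2H\xi\ge F^*-\epsilon.\qquad\square$$

### D.2 Proof of Theorem 4

An *Eulerian Laplacian* is a square matrix with nonpositive off-diagonal entries and zero row and column sums. We use the following sparsification theorem.

**Lemma 6** (Cohen et al., 2017)**.** *For every $m\times m$ Eulerian Laplacian $\mathcal L$, there is an Eulerian Laplacian $\tilde{\mathcal L}$ with $\tilde{\mathcal O}(m)$ nonzero entries such that*
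$$|v^\top(\tilde{\mathcal L}-\mathcal L)w|\le\tfrac13\sqrt{v^\top\mathcal Lv\cdot w^\top\mathcal Lw}\quad\text{for all }v,w. \tag{11}$$
*Here $\tilde{\mathcal O}$ may hide factors polylogarithmic in $m$ and in the ratio of the extreme edge weights.*

**Empirical matrices.** Let $\hat U^n$ be the empirical distribution of client $n$. We have $\mathbb E|\hat U^n-U^n|_1\le D/\sqrt M$. By McDiarmid's inequality and a union bound, $|\hat U^n-U^n|_1\le\zeta$ for all $n$ with probability at least $1-\delta$. We work on this event.

Let $\hat d^n$ be the state-action marginal of $\hat U^n$, and define
$$\hat G^n:=\mathrm{diag}(\hat d^n)E-\gamma\hat U^n,\qquad\hat L^n:=E^\top\hat G^n+3\zeta I.$$
Let $\hat d$, $\hat G$ and $\hat L$ be the client averages. The server uses these in (4) and in $\nabla\Phi$.

**The preconditioner.** The off-diagonal entries of $\hat L^n$ are nonpositive, and its row sums are at least $3\zeta$. Because $d^n$ satisfies (1), its column sums are at least $\zeta$.

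Bordering $\hat L^n$ with one row and one column therefore produces an Eulerian Laplacian. The client sparsifies it by Lemma 6, deletes the border, and uploads the result $\tilde L^n$ together with $\hat d^n$.

Taking vectors that vanish on the border shows that (11) holds for $(\tilde L^n,\hat L^n)$. By Cauchy–Schwarz, it also holds for the averages $(\tilde L,\hat L)$.

**The linear systems.** The row and column sums of $\hat L$ give
$$\zeta\|v\|_2^2\le\|v\|_{\hat L}^2:=v^\top\hat Lv\le5\|v\|_2^2.$$
To solve $\hat Lv=b$, start from $v=0$ and iterate $v\leftarrow v+\tilde L^{-1}(b-\hat Lv)$. Each step takes one round. Successive errors satisfy $\tilde Le'=(\tilde L-\hat L)e$, so (11) gives
$$\tfrac23\|e'\|_{\hat L}^2\le e'^\top\tilde Le'\le\tfrac13\|e'\|_{\hat L}\|e\|_{\hat L}.$$
The error thus halves in each round, and $\mathcal O(\log(1/\zeta))$ rounds give relative Euclidean error $\zeta$. The same argument applies to $\hat L^\top$. A product with $\hat G$ or $\hat G^\top$ takes one more round.

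**Accuracy.** In the $\ell_\infty$ operator norm, $\|L^{-1}\|\le H/\eta$ and $\|\Delta^{-1}\|\le1/\eta$. The empirical versions of $\Delta$, $G$ and $L$ are within $5\zeta$ of the true ones. As long as the earlier critic calls met the tolerances of Theorem 3, the next input has sup norm $\mathcal O(C^2+1/\eta)$.

Use the identity $\hat L^{-1}-L^{-1}=\hat L^{-1}(L-\hat L)L^{-1}$, its analogue for $\Delta$, and $D\le1/\eta$. They bound each error in Theorem 3 by $\zeta(CH/\eta)^{p_0}$ for an absolute constant $p_0$. Since $\xi\ge\epsilon^2\eta/(400C^3H)$, a large enough absolute $p$ makes every error at most $\xi$.

Theorem 3 now applies, and the total number of rounds is $\mathcal O(K\log(1/\zeta))$. □

## E Proof of Theorem 5

### E.1 Counters and their composition

A *program* of length $n$ and width $w$ has layers $0,\dots,n$ with at most $w$ nodes each. Layer $0$ has one node, and layer $n$ has two output nodes labelled $\pm1$. At each step, an action $a\in\{\pm1\}$ moves the program, possibly at random, to the next layer. Its *response* $\phi(t)$ is the mean output when the actions are independent with mean $t$.

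**Counters.** For an integer $b\ge1$, put $\varphi:=\pi/(4b)$. The $b$-counter keeps the sum $X$ of $b^2$ actions modulo $8b$. In its last step it outputs a random sign with mean $\sin(\varphi X)$. It has length $b^2$, width $8b$, and response
$$\phi_b(t)=\mathrm{Im}\,(\cos\varphi+\mathrm it\sin\varphi)^{b^2}.$$
We have $\sin\varphi\ge1/(\sqrt2\,b)$ and $\cos^{b^2}\varphi\ge1-\pi^2/32$. Hence $\phi_b(0)=0$ and $\phi_b'(0)\ge b/3$.

**Composition.** Given a program $\mathsf P$ with length $n$, width $w$ and response $\phi$, we feed independent runs of $\mathsf P$ to a $b$-counter. There are $b^2$ phases, each divided into $8b$ slots of $n$ steps.

A counter with value $i$ waits for slot $i$ and runs $\mathsf P$ there. During the run it need not store $i$, because the layer determines the slot. It then holds $i\pm1$, marked as updated, until the phase ends.

The new program has length $8b^3n$, width at most $w+16b$, and response $\phi_b\circ\phi$. Composing counters with parameters $b_1,\dots,b_\ell$ therefore gives
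$$n=b_1^2\prod_{j=2}^\ell8b_j^3,\qquad w\le16\sum_jb_j,\qquad\phi'(0)\ge\prod_j\frac{b_j}3.$$

**The MDP.** The states are the nodes, and $\rho$ is the point mass at layer $0$. The output nodes are absorbing. The reward is $1$ at output $+1$ and $0$ elsewhere. Let $\pi_\theta(\pm1|s)\propto e^{\pm\theta/2}$, which satisfies Assumption 2 with $C_\psi=L_\psi=1$. Then
$$J(\theta)=\tfrac12\gamma^n\big(1+\phi(\tanh(\theta/2))\big).$$
If $n\le H/2$, then $\gamma^n\ge1/2$ and $J'(0)\ge\phi'(0)/8$.

**Logged data.** Add a third action that moves to a uniformly random node of the next layer and leaves the outputs absorbing. Log the data with the uniform policy. It reaches every node with probability at least $1/(3w)$, so Assumption 1 holds with constant $9w$.

Let $\pi_\theta$ take the new action with a small fixed probability, so that its score is zero. By continuity, whenever $n\le H/2$ we obtain
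$$\text{coverage constant}\le144\sum_jb_j,\qquad J'(0)\ge\frac1{10}\prod_j\frac{b_j}3. \tag{12}$$

### E.2 Choice of parameters

**Part (a).** Choose $\ell\ge2$ with $3\ell-1\ge1/\varrho$. Put $\vartheta:=8^{-\ell-2}$ and $R:=(H/C^2)^{1/(3\ell-3)}$, so that $1\le R\le C$.

If $\vartheta C<1$, then $CH$ is bounded in terms of $\varrho$. A two-armed bandit with $J'(0)=1/4$ suffices in this case.

Otherwise take $b_1=\lfloor\vartheta C\rfloor$ and $b_j=\lceil\vartheta R\rceil$ for $j\ge2$. Then
$$144\sum_jb_j\le288\,\ell\vartheta C\le C,\qquad n\le\vartheta^2\,64^{\ell-1}H\le H/2,\qquad\prod_jb_j\ge\tfrac12\vartheta^\ell(CH)^{1/3}.$$
The claim follows from (12).

**Part (b).** Fix $b>3$ with $\log(b/3)/\log(8b^3)>1/3-\varrho/2$. Take every $b_j=b$ and $\ell=\lfloor\log(H/2)/\log(8b^3)\rfloor$. Then $n\le H/2$, and (12) gives the claim for large $H$.

**Part (c).** Use one counter with $b=\lfloor(CH/32)^{1/3}\rfloor\ge2$ and no third action. Since $C\le\sqrt H$, its length is at most $H/2$. Hence $J'(0)\ge b/24$.

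Let $\bar d(x)$ be proportional to $m(x):=\max_\pi d_\pi(x)$. There are at most $16b^3$ nonterminal pairs, each with $m(x)\le1/H$, and there are four terminal pairs. The coverage constant is therefore
$$\sum_xm(x)\le4+16b^3/H\le C.$$

**Part (d).** Let $w=\lfloor C/2\rfloor\ge4$ and $\varphi=2\pi/w$. On the cycle $\mathbb Z_w$, action $\pm1$ moves one step in that direction. Take $\rho$ and $\beta$ uniform, so that $\bar d=1/(2w)$ and Assumption 1 holds.

For $r(s)=(1+\sin\varphi s)/2$, the Bellman equation gives
$$A_\beta(s,\pm1)=\pm\frac{\gamma\sin\varphi\,\cos\varphi s}{2(1-\gamma\cos\varphi)}.$$
We have $\mathbb E|\cos\varphi s|\ge1/2$, $\sin\varphi\ge4/w$ and $1-\gamma\cos\varphi\le21/w^2$. Hence $\|A_\beta\|_{\bar d}\ge w/42$.

**Second derivatives.** In (a)–(c), let $\Lambda:=\sup_{\theta\in\mathbb R}|J''(\theta)|$. Taylor's theorem at $\theta=J'(0)/\Lambda$ gives
$$1\ge J(\theta)-J(0)\ge J'(0)^2/(2\Lambda).$$
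Thus $\Lambda\ge J'(0)^2/2$. □
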